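# DIMENSION-DEPENDENT RATES OF A MANN-TYPE ITERATIVE ALGORITHM FOR $k$-STRICT PSEUDO-CONTRACTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the projected Mann algorithm, with constant parameters, for finitely many nonself strict pseudo-contractions having a common fixed point. On domains of dimension $d\ge3$, the worst-case residual of the given mappings at the $n$th iterate has order $n^{-1/4-\Theta(1/d)}$, uniformly in $n$ and $d$. The term $\Theta(1/d)$ is determined within a factor of 6. On a bounded domain, the worst-case residual is $o(n^{-1/4})$ exactly when the domain is compact. For affine mappings on affine subspaces, its order is $\min\{\sqrt{d/n},n^{-1/4}\}$. The lower bounds use mappings that depend on $n$ and take values in a space with one additional dimension.

*Mathematics Subject Classification:* 47H09, 47J25, 41A25.
*Key words and phrases:* Strict pseudo-contraction, Nonself mapping, Asymptotic regularity, Covering number.

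## 1. Introduction and Preliminaries

Throughout, $K$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_K$ is the metric projection onto $K$. Fix $k\in[0,1)$. A mapping $T:K\to H$ is a *$k$-strict pseudo-contraction* if

$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2,\quad\forall x,y\in K.\tag{1.1}$$

Its set of fixed points is denoted by $F(T)$.

Browder and Petryshyn [4] proved that Mann's process [10], with a suitable constant parameter, converges weakly for self-mappings of this kind. Marino and Xu [11] allowed variable parameters, Acedo and Xu [1] treated finite families, and Zhou [15] treated nonself mappings. Cho, Kang, Qin and Shang [5] combined the last two extensions. For a constant parameter, their weak convergence theorem reads as follows.

**Theorem A.** *Let $T_1,\dots,T_N:K\to H$ be $k$-strict pseudo-contractions with $F=\bigcap_iF(T_i)\ne\emptyset$. Let $\eta_i>0$, $\sum_i\eta_i=1$ and $\alpha\in(0,1)$. Then the sequence*

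$$\begin{cases}x_0\in K,\\ x_{n+1}=\alpha x_n+(1-\alpha)P_KSx_n,\qquad S=kI+(1-k)\sum_{i}\eta_iT_i,\end{cases}\tag{1.2}$$

*converges weakly to a point of $F$.*

The proof replaces the family by the single self-mapping $P_KS$, whose fixed point set is $F$. For one self-mapping, the residual is $O(n^{-1/2})$, and this order is already optimal in the plane (see [6, 9]). However, averaging and projection can both hide most of the vectors $x_n-T_ix_n$. The residual of the *given* mappings is

$$r(x)=(1-k)\Big(\sum_i\eta_i\|x-T_ix\|^2\Big)^{1/2}.\tag{1.3}$$

The closest earlier result is due to Sipoş [14]. For families of self-mappings and constant parameters, his estimates give $r(x_n)=O(n^{-1/4})$. Faster rates are known under Hölder regularity assumptions [3], and for cyclic projections onto linear subspaces [8, 12]. This leads to the following question.

**Question.** *How does the accuracy lost in passing from $\{T_i\}$ to $P_KS$ depend on the domain $K$? Is the rate $n^{-1/2}$ restored in finite dimensions?*

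Fix $\alpha$. Let $W_n(K)$ be the supremum of $r(x_n)$ over all Hilbert spaces $H$ containing $K$, all families and weights as in Theorem A, and all $x_0\in K$ with $\operatorname{dist}(x_0,F)\le1$. Let $W_n(d)$ be the supremum of $W_n(K)$ over all $K$ whose affine hull has dimension at most $d$. Define $W_n^{\rm aff}(d)$ in the same way, but with $K$ an affine subspace and all $T_i$ affine. The letters $c,C$ denote positive constants that depend only on $\alpha$.

Our main result, Theorem 2.2, is that

$$c\,n^{-\frac14-\frac{3}{4\lceil d/2\rceil}}\le W_n(d)\le C\,n^{-\frac14-\frac1{4(d-1)}},\quad\forall n\ge1,\ d\ge3.$$

Thus the exponent $1/4$ improves in every finite dimension, but the exponent $1/2$ fails from dimension seven on. Theorem 2.3 identifies the bounded domains on which $n^{-1/4}$ can be improved at all. Theorem 2.4 shows that affine mappings keep the exponent $1/2$ in every finite dimension.

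The upper bound uses chaining over the return times of the orbit. Chaining goes back to Dudley [7], and comparing a last iterate with successively longer averages is an idea of Shamir and Zhang [13]. The lower bounds start from slow rotations, which are the usual examples for the rate $n^{-1/2}$ (see [6]).

We need the following lemmas.

**Lemma 1.1.** ([4, 15]). *A mapping $T:K\to H$ is a $k$-strict pseudo-contraction if and only if $kI+(1-k)T$ is nonexpansive. In that case $F(T)$ is closed and convex.*

**Lemma 1.2.** (see [2] for (1) and (2); (3) is the usual volume estimate).

(1) *If $\bar z=\sum_i\eta_iz_i$, then $\sum_i\eta_i\|z_i-z\|^2=\|\bar z-z\|^2+\sum_i\eta_i\|z_i-\bar z\|^2$ for all $z$.*

(2) *$\|P_Kx-P_Ky\|^2+\|(I-P_K)x-(I-P_K)y\|^2\le\|x-y\|^2$ for all $x,y\in H$.*

(3) *For $0<\rho\le1$, the unit ball of $\mathbb R^d$ can be covered by at most $(5/\rho)^d$ sets of diameter at most $\rho$.*

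From now on, put

$$\lambda=1-\alpha,\qquad\kappa=\frac{\alpha\lambda}{1+\alpha},\qquad S_i=kI+(1-k)T_i,\qquad G=\alpha I+\lambda P_KS.$$

Define $w:K\to H^N$ by $w(x)=\big(\sqrt{\kappa\eta_i}\,(x-S_ix)\big)_{i=1}^N$, and write $w_j=w(x_j)$. Then $\|w(x)\|^2=\kappa\,r(x)^2$.

**Lemma 1.3.** *For all $x,y\in K$,*

$$\|Gx-Gy\|^2+\|w(x)-w(y)\|^2\le\|x-y\|^2.\tag{1.4}$$

*If $p\in F$ and $\|x_0-p\|\le1$, then, for all $n\ge0$,*

$$\|x_n-p\|\le1,\qquad\sum_{j\ge0}\|w_j\|^2\le1,\qquad\|x_{n+1}-x_n\|\le\frac1{\sqrt{\kappa(n+1)}}.\tag{1.5}$$

*Proof.* Put $z=x-y$, $z_i=S_ix-S_iy$, $\bar z=Sx-Sy$, $z'=P_KSx-P_KSy$ and $\sigma^2=\sum_i\eta_i\|z_i-\bar z\|^2$. Lemmas 1.1 and 1.2 give $\|z'\|^2\le\|z\|^2-\sigma^2-\|\bar z-z'\|^2$. Therefore

$$\begin{aligned}\|Gx-Gy\|^2&=\alpha\|z\|^2+\lambda\|z'\|^2-\alpha\lambda\|z-z'\|^2\\&\le\|z\|^2-\lambda\big(\alpha\|z-z'\|^2+\|z'-\bar z\|^2+\sigma^2\big).\end{aligned}$$

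By the Cauchy–Schwarz inequality,

$$\sum_i\eta_i\|z-z_i\|^2=\|z-\bar z\|^2+\sigma^2\le\frac{1+\alpha}{\alpha}\big(\alpha\|z-z'\|^2+\|z'-\bar z\|^2+\sigma^2\big).$$

This proves (1.4). Taking $y=p$ and summing gives the first two assertions of (1.5). Finally, $\|x_{j+1}-x_j\|$ is nonincreasing by (1.4), and it is at most $\|x_j-Sx_j\|\le r(x_j)$. Hence $(n+1)\|x_{n+1}-x_n\|^2\le1/\kappa$. ∎

## 2. Main Results

We begin with an estimate that holds on every domain.

**Theorem 2.1.** *In the setting of Theorem A, let $p\in F$ and $\|x_0-p\|\le1$. Let $\mathcal N(\rho)\in\mathbb N\cup\{\infty\}$ be the least number of sets of diameter at most $\rho$ that cover $\{x\in K:\|x-p\|\le1\}$. Then*

$$r(x_n)\le5\kappa^{-3/4}\int_0^1\min\Big\{\frac1{n^{1/4}\sqrt\rho},\ \sqrt{\frac{\mathcal N(\rho)}n}\Big\}\,d\rho,\quad\forall n\ge1.\tag{2.1}$$

*Proof.* Fix $n$ and consider the sets of return times

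$$\Lambda(\rho)=\{s\in\{0,\dots,n\}:\|x_{n+s}-x_n\|\le\rho\}.$$

Apply (1.4) to $x_{t+s}$ and $x_t$, and sum over $t\ge n$. This gives

$$\sum_{t\ge n}\|w_{t+s}-w_t\|^2\le\rho^2,\quad\forall s\in\Lambda(\rho).\tag{2.2}$$

First, we claim that

$$\|w_n\|\le5\int_0^1|\Lambda(\rho)|^{-1/2}\,d\rho.\tag{2.3}$$

Put $\rho_j=2^{1-j}$ and $\Lambda_j=\Lambda(\rho_j)$. By (1.5), $\Lambda_0=\{0,\dots,n\}$. Let $s_0,\dots,s_J$ be independent random variables, with $s_j$ uniform on $\Lambda_j$, and put

$$t_j=n+s_j+s_{j+1}+\dots+s_J.$$

Conditioning on $s_{j+1},\dots,s_J$ shows that $t_j$ takes each value with probability at most $1/|\Lambda_j|$. Hence (1.5) gives $\mathbb E\|w_{t_0}\|^2\le1/(n+1)$.

For $j<J$, we have $t_j=t_{j+1}+s_j$, where $s_j$ is independent of $t_{j+1}$. So (2.2) gives

$$\mathbb E\|w_{t_j}-w_{t_{j+1}}\|^2\le\frac{\rho_j^2}{|\Lambda_{j+1}|}.$$

Also $\|w_{t_J}-w_n\|\le\rho_J$ by (2.2). Using the triangle inequality, taking expectations and letting $J\to\infty$, we obtain

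$$\|w_n\|\le\frac1{\sqrt{n+1}}+\sum_{j\ge0}\frac{\rho_j}{\sqrt{|\Lambda_{j+1}|}}.$$

The $j$th term of the sum is at most $4\int_{\rho_{j+2}}^{\rho_{j+1}}|\Lambda(\rho)|^{-1/2}d\rho$. Since $|\Lambda(\rho)|\le n+1$, (2.3) follows.

Next, we bound $|\Lambda(\rho)|$ from below for $0<\rho\le1$. By (1.5), every integer $s$ with $0\le s<\rho\sqrt{\kappa(n+1)}$ belongs to $\Lambda(\rho)$. Thus

$$|\Lambda(\rho)|\ge\rho\sqrt{\kappa n}.\tag{2.4}$$

If $\mathcal N(\rho)<\infty$, some set of diameter at most $\rho$ contains $x_t$ for at least $(n+1)/\mathcal N(\rho)$ indices $t\le n$. Let $t'$ be the first of them. Since $G$ is nonexpansive, each such $t$ satisfies

$$\|x_{n+t-t'}-x_n\|\le\|x_t-x_{t'}\|\le\rho.$$

Therefore

$$|\Lambda(\rho)|\ge n/\mathcal N(\rho).\tag{2.5}$$

Substituting (2.4) and (2.5) into (2.3) proves (2.1). ∎

**Remark 2.1.** Keeping only the first term of the minimum gives $W_n(K)\le Cn^{-1/4}$ for every $K$. This is the order obtained in [14] for self-mappings. The improvements below come from the second term.

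For the lower bounds, we use a mapping that is linear except on a half-space, which the orbit enters only during its last steps.

**Lemma 2.1.** *Let $K$ be a closed convex subset of a Hilbert space $H_0$ with $0\in K$. Let $L:H_0\to H_0$ be linear with $\|L\|\le1$. Suppose that $y_0\in K$, $\|y_0\|\le1$, and that the points $y_j=(\alpha I+\lambda L)^jy_0$ satisfy $Ly_j\in K$ for all $j<n$. Suppose also that there are a unit vector $u$, numbers $a\ge0$ and $h>0$, and an integer $m\ge1$ such that*

$$\langle u,y_j\rangle\le a\quad(0\le j<n-m),\qquad\langle u,y_n\rangle\ge a+h.$$

*Then $W_n(K)\ge h/\sqrt{8m}$, and a single mapping $K\to H_0\oplus\mathbb R$ suffices for this bound.*

*Proof.* Put $\varepsilon=1/(2m)$ and $\phi(x)=\min\{h,\max\{0,\langle u,x\rangle-a\}\}$. Define

$$Sx=\big(L(x-\varepsilon\phi(x)u),\ \sqrt\varepsilon\,\phi(x)\big)\in H_0\oplus\mathbb R.\tag{2.6}$$

For $\xi=\phi(x)-\phi(y)$, we have $\xi\langle u,x-y\rangle\ge\xi^2$. Hence

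$$\|Sx-Sy\|^2\le\|x-y\|^2-2\varepsilon\xi^2+\varepsilon^2\xi^2+\varepsilon\xi^2\le\|x-y\|^2.$$

Also $S0=0$. By Lemma 1.1, $T=(S-kI)/(1-k)$ is a $k$-strict pseudo-contraction that fixes $0$. Its residual satisfies $r(x)=\|x-Sx\|\ge\sqrt\varepsilon\,\phi(x)$.

Start (1.2) at $x_0=y_0$. The projection onto $K$ ignores the last coordinate and fixes $Ly_j$. Therefore

$$\|x_{j+1}-y_{j+1}\|\le\|x_j-y_j\|+\varepsilon\phi(x_j).$$

By induction, $x_j=y_j$ for $0\le j\le n-m$. It follows that $\|x_n-y_n\|\le m\varepsilon h=h/2$. Thus $\phi(x_n)\ge h/2$ and $r(x_n)\ge h/\sqrt{8m}$. ∎

The next lemma provides rotations that do not return early.

**Lemma 2.2.** *Let $q\ge1$ be an integer, $X\ge1$ and $\delta=e^{-22}X^{-2/(q+1)}$. There exist $\vartheta_1,\dots,\vartheta_q\in[\frac12,1]$ such that*

$$\Psi(s):=\frac1q\sum_{l=1}^q(1-\cos s\vartheta_l)\ge\delta\quad\text{whenever }4\sqrt\delta\le s\le\delta X.$$

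*Proof.* For $4\sqrt\delta\le s\le1$, every choice gives $\Psi(s)\ge s^2/16\ge\delta$. So we may assume that $\delta X>1$ and consider only $s\in[1,\delta X]$.

Choose the $\vartheta_l$ independently and uniformly in $[\frac12,1]$. The function

$$f(s)=\sqrt{2\Psi(s)}=\Big(\frac1q\sum_l|1-e^{\mathrm is\vartheta_l}|^2\Big)^{1/2}$$

is 1-Lipschitz. Since $|1-e^{\mathrm iy}|\ge2|y|/\pi$ on $[-\pi,\pi]$, for $s\ge1$ we have

$$\mathbb E\exp\big(-|1-e^{\mathrm is\vartheta_l}|^2/\delta\big)\le\frac2s\Big(\frac s{4\pi}+1\Big)\int_{\mathbb R}e^{-4y^2/(\pi^2\delta)}dy\le7\sqrt\delta.$$

Markov's inequality gives $\mathbb P(f(s)<3\sqrt\delta)\le(7e^9\sqrt\delta)^q$.

The interval $[1,\delta X]$ contains at most $\sqrt\delta X$ points of the form $1+j\sqrt\delta$ with $j=0,1,\dots$. The probability that $f<3\sqrt\delta$ at one of them is at most

$$X(7e^9\sqrt\delta)^{q+1}=(7e^{-2})^{q+1}<1.$$

Hence some choice gives $f\ge3\sqrt\delta$ at all these points, and so $f\ge2\sqrt\delta$ on $[1,\delta X]$. ∎

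We can now prove the main theorem.

**Theorem 2.2.** *There are constants $c,C>0$, depending only on $\alpha$, such that*

$$c\,n^{-\frac14-\frac{3}{4\lceil d/2\rceil}}\le W_n(d)\le C\,n^{-\frac14-\frac1{4(d-1)}},\quad\forall n\ge1,\ d\ge3.\tag{2.7}$$

*Moreover, $cn^{-1/2}\le W_n(1)\le Cn^{-1/2}$ and $W_n(2)\le Cn^{-1/2}\log(n+1)$.*

*Proof.* For the upper bounds, we use (2.1) with $\mathcal N(\rho)\le(5/\rho)^d$. For $d=1$, use only the second term of the minimum. For $d=2$, split the integral at $\rho=n^{-1/2}$.

For $d\ge3$, put $\rho_*=5n^{-1/(2(d-1))}$, so that $(5/\rho_*)^{d-1}=\sqrt n$. The integral in (2.1) is at most

$$\frac1{n^{1/4}}\int_0^{\rho_*}\frac{d\rho}{\sqrt\rho}+\frac1{\sqrt n}\int_{\rho_*}^\infty\Big(\frac5\rho\Big)^{d/2}d\rho\le(2+2\sqrt5)\,\frac{\sqrt{\rho_*}}{n^{1/4}}.$$

This is the upper bound in (2.7).

For the lower bounds, first take $K=\mathbb R$, $x_0=1$, $\mu=n/(n+1)$ and $Sx=(\mu x,\sqrt{1-\mu^2}\,x)$. Then $x_n\ge\mu^n\ge1/e$, and so

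$$W_n(1)\ge W_n^{\rm aff}(1)\ge\frac1{e\sqrt{n+1}}.\tag{2.8}$$

In view of (2.8), it suffices to prove the lower bound in (2.7) for $n\ge n_0$, where $n_0$ depends only on $\alpha$.

Put $\tau=e^{-1/n}$ and $v=\sqrt{\lambda/(2n)}$, and take $n$ so large that $\tau^4\ge\alpha$. Then $|\tau^4-\alpha|\le\lambda$. Moreover,

$$\lambda^2-(\tau-\alpha)^2\ge\lambda(1-\tau)\ge v^2,$$

and hence

$$|\tau e^{\mathrm i\omega}-\alpha|^2\le(\tau-\alpha)^2+\omega^2\le\lambda^2,\quad\forall\,|\omega|\le v.\tag{2.9}$$

Let $q=\lceil d/2\rceil-1\ge1$ and $X=nv$. We may assume that $X\ge1$ and $e^{-11}X^{-1/2}\ge v$. Take $\delta$ and $\vartheta_l$ from Lemma 2.2. Then $\sqrt\delta\ge v$.

Let $K=H_0=\mathbb C^q\times\mathbb R$, regarded as a real Hilbert space of dimension $2q+1\le d$. Put

$$\zeta_l=\tau e^{\mathrm iv\vartheta_l},\qquad G_0=\operatorname{diag}(\zeta_1,\dots,\zeta_q,\tau^4),\qquad L=\frac{G_0-\alpha I}\lambda.$$

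By (2.9), $\|L\|\le1$. Define

$$y_j=\frac1{28}\Big(\frac{\zeta_1^{\,j-n}}{\sqrt q},\dots,\frac{\zeta_q^{\,j-n}}{\sqrt q},\frac{\tau^{4(j-n)}}2\Big),\qquad u=\frac1{\sqrt2}\Big(\frac1{\sqrt q},\dots,\frac1{\sqrt q},-1\Big).$$

Then $y_j=G_0^jy_0$ and $\|y_0\|^2=(e^2+e^8/4)/28^2<1$.

The function $e^s-\frac12e^{4s}$ has derivative at most $-1$ for $s\ge0$. Hence, for $0\le t\le n$,

$$28\sqrt2\,\langle u,y_{n-t}\rangle=e^{t/n}\big(1-\Psi(vt)\big)-\tfrac12e^{4t/n}\le\frac12-\frac tn-\Psi(vt),\tag{2.10}$$

with equality at $t=0$.

Put $m=\lceil4\sqrt\delta/v\rceil\le5\sqrt\delta/v$, and let $m<t\le n$. Either $t/n>\delta$, or $4\sqrt\delta\le vt\le\delta X$ and so $\Psi(vt)\ge\delta$. In both cases, the right side of (2.10) is at most $\frac12-\delta$. Lemma 2.1 therefore applies with

$$a=\frac{1/2-\delta}{28\sqrt2},\qquad h=\frac\delta{28\sqrt2}.$$

Since $X\le\sqrt n$, we conclude that

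$$W_n(d)\ge\frac h{\sqrt{8m}}\ge c\,\delta^{3/4}v^{1/2}\ge c\,n^{-\frac14-\frac3{4(q+1)}}.\qquad∎$$

**Remark 2.2.** Theorem 2.2 has three immediate consequences.

(1) In every finite dimension, it improves the exponent $1/4$ of [14], without any regularity assumption on the mappings.

(2) For $d\ge7$, it gives $W_n(d)\ge cn^{-7/16}$. So no uniform estimate of order $n^{-1/2}$ holds there.

(3) If $d$ varies with $n$, then $n^{1/4}W_n(d)$ stays away from zero exactly when $d$ is at least a fixed positive multiple of $\log n$.

**Remark 2.3.** The same loss occurs for self-mappings. When $K=H_0$, replace (2.6) by the two nonexpansive self-mappings

$$S_\pm(x,t)=\big(L(x-\varepsilon\phi(x)u),\ \pm\sqrt\varepsilon\,\phi(x)\big)$$

of $H_0\oplus\mathbb R$, with equal weights. The orbit starting at $(y_0,0)$ and its residuals are unchanged. Thus the parallel algorithm of [1], with constant parameters, also has worst-case order $n^{-1/4-\Theta(1/d)}$ on $\mathbb R^d$ for $d\ge4$.

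Next, we fix the domain.

**Theorem 2.3.** *Let $K$ be nonempty, bounded, closed and convex.*

(1) *If $K$ is compact, then $W_n(K)=o(n^{-1/4})$.*

(2) *If $K$ is not compact, then $\inf_{n\ge1}n^{1/4}W_n(K)>0$.*

(3) *$W_n(K)=O(n^{-\theta})$ for some $\theta>1/4$ if and only if $K$ is finite-dimensional.*

*Proof.* (1) Bound $\mathcal N(\rho)$ by the covering number of $K$, which is finite. Multiply (2.1) by $n^{1/4}$ and apply dominated convergence.

(2) Let $\Delta_M$ be the convex hull of $0$ and the standard basis of $\mathbb R^M$. We first show that there is $b\in(0,1]$ such that $K$ contains an isometric copy of $b\Delta_M$ for every $M$.

Since $K$ is not compact, there are points $z_j\in K$ that converge weakly to some $z\in K$, with $\|z_j-z\|\to\sigma>0$. Among the vectors $(z_j-z)/\sigma$, we can choose $f_1,\dots,f_M$ with Gram matrix arbitrarily close to the identity. In their Gram–Schmidt basis, $\operatorname{conv}\{0,f_1,\dots,f_M\}$ is the image of $\Delta_M$ under a matrix arbitrarily close to the identity. It therefore contains

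$$\frac1{4M}(1,\dots,1)+\frac12\Delta_M,$$

which is a compact subset of the interior of $\Delta_M$. So $b=\min\{1,\sigma/2\}$ works.

Now fix $n$, and put $q=\lfloor\sqrt n\rfloor$ and $M=2q+1$. After a translation, we may assume that $b\Delta_M\subset K$. Identify a real trigonometric polynomial $f$ of degree at most $q$ with the vector $\big(f(2\pi l/M)/M\big)_{l=1}^M$. The sum of these coordinates is the mean of $f$, and

$$\langle f_1,f_2\rangle=\frac1{2\pi M}\int_0^{2\pi}f_1f_2.$$

Hence $Lf=f(\cdot-1/n)$ is an isometry of $\mathbb R^M$. Extend it by zero on the orthogonal complement.

Let $\Phi(t)=\sum_{|l|\le q}\big(1-\frac{|l|}{q+1}\big)e^{\mathrm ilt}$ be the Fejér kernel. It is nonnegative and has mean 1, so all its translates $\Phi_s=\Phi(\cdot-s)$ lie in $\Delta_M$. We have $\langle\Phi_s,\Phi_{s'}\rangle=g(s-s')$, where

$$g(t)=\frac1M\sum_{|l|\le q}\Big(1-\frac{|l|}{q+1}\Big)^2\cos lt.$$

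Clearly $0\le g\le1$, and the Cauchy–Schwarz inequality gives $g(0)\ge(q+1)^2/M^2\ge1/4$. Furthermore,

$$g(t)\ge\frac{g(0)}2\quad\Big(|t|\le\frac1q\Big),\qquad g(t)\le\frac{8\pi^2}{nt^2}\quad(0<|t|\le\pi).\tag{2.11}$$

The first inequality follows from $\cos1>1/2$. For the second, recall that $\Phi(s)\le\pi^2/((q+1)s^2)$ for $0<|s|\le\pi$. One of $s$ and $s-t$ is at distance at least $|t|/2$ from $2\pi\mathbb Z$, so

$$\Phi(s)\Phi(s-t)\le\frac{4\pi^2}{(q+1)t^2}\big(\Phi(s)+\Phi(s-t)\big).$$

Integrating and using $M(q+1)\ge n$ proves the second inequality.

Take $y_0=b\Phi$ and $u=\Phi_\lambda/\sqrt{g(0)}$. If $B_j$ is binomial with parameters $j$ and $\lambda$, then $y_j=b\,\mathbb E\,\Phi_{B_j/n}$. Thus $Ly_j\in b\Delta_M\subset K$, and

$$\langle u,y_j\rangle=\frac b{\sqrt{g(0)}}\,\mathbb E\,g(B_j/n-\lambda).$$

For $j\le n$, the variance of $B_j$ is at most $n/4$. By Chebyshev's inequality and (2.11),

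$$\mathbb E\,g(B_n/n-\lambda)\ge\tfrac38g(0).$$

Put $m=\lceil120\sqrt n/\lambda\rceil$ and let $j<n-m$. Except with probability $1/14400$, we have $60/\sqrt n\le|B_j/n-\lambda|\le1$. Therefore

$$\mathbb E\,g(B_j/n-\lambda)\le\frac{8\pi^2}{3600}+\frac1{14400}<\frac1{32}\le\frac{g(0)}8.$$

Lemma 2.1, with $a=b\sqrt{g(0)}/8$ and $h=2a$, gives $W_n(K)\ge c\,b\,n^{-1/4}$.

(3) Sufficiency follows from Theorem 2.2. Conversely, suppose that $K$ is infinite-dimensional. For each $q\ge1$, it contains a ball of dimension $2q+1$ and some radius $b_q\in(0,1]$. In the proof of Theorem 2.2, all the points $y_j$ and $Ly_j$ lie in the unit ball. Translating the center to $0$, scaling by $b_q$ and applying Lemma 2.1 gives

$$W_n(K)\ge c\,b_q\,n^{-\frac14-\frac3{4(q+1)}},\quad\forall n\ge n_0.$$

As $q$ is arbitrary, no exponent $\theta>1/4$ is possible. ∎

Finally, we determine the order for affine mappings.

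**Theorem 2.4.** *There are constants $c,C>0$, depending only on $\alpha$, such that*

$$c\min\Big\{\sqrt{\frac dn},\,n^{-1/4}\Big\}\le W_n^{\rm aff}(d)\le C\min\Big\{\sqrt{\frac dn},\,n^{-1/4}\Big\},\quad\forall n,d\ge1.$$

*Proof.* Translate so that $0\in F$ and $\|x_0\|\le1$. Then $K$ is a linear subspace, and $G$ and $w$ are linear. Put $Q=I-G^*G\ge0$ and

$$a_j=\operatorname{tr}(G^{*j}QG^j)=\operatorname{tr}(QG^jG^{*j}).$$

By (1.4), $\|w_n\|^2\le a_n$. Since $GG^*\le I$, the sequence $a_j$ is nonincreasing. Also

$$\sum_{j=0}^na_j=\operatorname{tr}\big(I-G^{*(n+1)}G^{n+1}\big)\le d.$$

Thus $\|w_n\|^2\le d/(n+1)$. Together with Remark 2.1, this proves the upper bound.

For the lower bound, (2.8) allows us to assume that $d\ge2$ and that $n$ is large. With $\tau$ and $v$ as in (2.9), put

$$q=\min\Big\{\Big\lfloor\frac d2\Big\rfloor,\Big\lfloor\frac{nv}{2\pi}\Big\rfloor\Big\}\ge c\min\{d,\sqrt n\}.$$

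On $K=H_0=\mathbb C^q$, define

$$G_0=\operatorname{diag}\big(\tau e^{2\pi\mathrm il/n}\big)_{l=1}^q,\qquad L=\frac{G_0-\alpha I}\lambda,\qquad u=\frac{(1,\dots,1)}{\sqrt q}.$$

By (2.9), the diagonal entries $\mu_l$ of $L$ satisfy $|\mu_l|\le1$.

Use (2.6) with $\phi(x)=\langle u,x\rangle$ and $\varepsilon=\kappa q/(36n)$. The computation following (2.6) shows that this linear mapping is nonexpansive. Here $Gx=G_0x-\lambda\varepsilon\phi(x)Lu$ and $G_0^nu=u/e$. Starting at $x_0=u$, we obtain

$$\phi(x_n)=\frac1e-\lambda\varepsilon\sum_{j=0}^{n-1}\phi(x_j)\,\phi(G_0^{\,n-1-j}Lu).\tag{2.12}$$

Since $r(x_j)^2\ge\varepsilon\phi(x_j)^2$, (1.5) gives $\sum_j\phi(x_j)^2\le1/(\kappa\varepsilon)$. By Parseval's identity,

$$\sum_{t=0}^{n-1}\phi(G_0^tLu)^2\le\frac1{q^2}\sum_{t=0}^{n-1}\Big|\sum_{l=1}^q\mu_le^{2\pi\mathrm ilt/n}\Big|^2\le\frac nq.$$

Hence the last term of (2.12) has modulus at most $\sqrt{\varepsilon n/(\kappa q)}=1/6$. It follows that $\phi(x_n)\ge1/5$, and so $r(x_n)\ge\frac1{30}\sqrt{\kappa q/n}$. ∎

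**Remark 2.4.** A trace estimate of the kind used for this upper bound appears in [8] for products of orthogonal projections. Theorems 2.2 and 2.4 show that the loss in a fixed finite dimension is a nonlinear effect. Affine mappings need dimension of order $\sqrt n$ to keep the residual at order $n^{-1/4}$, whereas general mappings need only dimension of order $\log n$.

**Remark 2.5.** The two exponents in (2.7) exceed $1/4$ by amounts whose ratio is less than 6, but they do not coincide. We have not determined the exact exponent for any $d\ge3$. In particular, it remains open whether the exponent $1/2$ holds for $3\le d\le6$. Theorem 2.1 also uses the constancy of $\alpha$ and of the weights, and we make no claim for variable parameters.

## References

1. G. L. Acedo and H. K. Xu, Iterative methods for strict pseudo-contractions in Hilbert spaces, *Nonlinear Anal.*, **67** (2007), 2258-2271.
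2. H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.
3. J. M. Borwein, G. Li and M. K. Tam, Convergence rate analysis for averaged fixed point iterations in the presence of Hölder regularity, arXiv:1510.06823.
4. F. E. Browder and W. V. Petryshyn, Construction of fixed points of nonlinear mappings in Hilbert space, *J. Math. Anal. Appl.*, **20** (1967), 197-228.
5. Y. J. Cho, J. I. Kang, X. Qin and M. Shang, Weak and strong convergence theorems of a Mann-type iterative algorithm for k-strict pseudo-contractions, *Taiwanese J. Math.*, **14** (2010), 1439-1455.
6. D. Davis and W. Yin, Convergence rate analysis of several splitting schemes, arXiv:1406.4834.
7. R. M. Dudley, The sizes of compact subsets of Hilbert space and continuity of Gaussian processes, *J. Funct. Anal.*, **1** (1967), 290-330.
8. I. Evron, E. Moroshko, R. Ward, N. Srebro and D. Soudry, How catastrophic can catastrophic forgetting be in linear regression?, *Proc. Conference on Learning Theory*, 2022.
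9. D. Ivan and L. Leuştean, A rate of asymptotic regularity for the Mann iteration of κ-strict pseudo-contractions, arXiv:1411.3389.
10. W. R. Mann, Mean value methods in iteration, *Proc. Amer. Math. Soc.*, **4** (1953), 506-510.
11. G. Marino and H. K. Xu, Weak and strong convergence theorems for strict pseudo-contractions in Hilbert spaces, *J. Math. Anal. Appl.*, **329** (2007), 336-346.
12. S. Reich and R. Zalas, Polynomial estimates for the method of cyclic projections in Hilbert spaces, *Numer. Algorithms*, **94** (2023), 1217-1242.
13. O. Shamir and T. Zhang, Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes, *Proc. International Conference on Machine Learning*, 2013.
14. A. Sipoş, Effective results on a fixed point algorithm for families of nonlinear mappings, *Ann. Pure Appl. Logic*, **168** (2017), 112-128.
15. H. Y. Zhou, Convergence theorems of fixed points for k-strict pseudo-contractions in Hilbert spaces, *Nonlinear Anal.*, **69** (2008), 456-462.
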